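\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Exact and Near-Exact Decision Tables for Phase I Trials with Pending Toxicity Outcomes}

\bigskip
Abstract
\end{center}

Model-assisted dose-finding designs are popular because their decisions can be printed in the protocol. When toxicity outcomes are pending, the posterior depends on every follow-up time, and the tables now in use rest on approximations. We determine how much a table must record. For any Bayesian comparison of lower with higher toxicity probabilities, the least number of continuous scores that reproduces the exact decision is one less than the rank of a Hankel matrix. For the keyboard and mTPI designs with $c\ge2$ pending patients this number is $\lfloor c/2\rfloor$, apart from one degenerate case. A single additive score is therefore exact for up to three pending patients, and cannot be exact for five or more. Comparisons of two point hypotheses, as in the BOIN design, are the only ones for which one score is exact at every sample size. For the keyboard design we also find the best accuracy of $k$ scores. Order $\log(1/\eps)$ scores are necessary and sufficient for error $\eps$ in the log posterior odds, uniformly over all sample sizes. For fixed $k$ and $y$ observed toxicities, the optimal error has order $y^{-k'/2}$, where $k'$ is the largest odd integer not exceeding $k$.

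\section{Introduction}

A phase I design has to be carried out by a clinical team, often without a statistician at hand. Model-assisted designs meet this need with a table prepared before the first patient is treated. The modified toxicity probability interval (mTPI) design (Ji et al., 2010), the Bayesian optimal interval (BOIN) design (Liu and Yuan, 2015) and the keyboard design (Yan et al., 2017), which coincides with mTPI-2 (Guo et al., 2017), all work this way. Their tables exist because complete binary data reduce to two counts. With fast accrual or a late-onset dose-limiting toxicity (DLT), that reduction is lost. Each patient still under observation contributes a factor $1-wp$ to the likelihood of the DLT probability $p$, and the weight $w$ varies continuously with follow-up.

The time-to-event continual reassessment method (TITE-CRM) of Cheung and Chappell (2000) keeps these factors and refits a model at every decision. Zhou and Ji (2020) review the many designs built on the same likelihood. Lin and Yuan (2018) argued that the dependence on individual weights makes the exact rule impossible to enumerate. They replaced $1-wp$ by $(1-p)^w$, so that only the sum of the weights matters, and obtained tables for the keyboard and mTPI designs. They bounded the error of a single factor and found by simulation that few decisions change. Yuan et al.\ (2018) reached a similar table for BOIN by imputation, and the effective sample size remains in use in new designs (Zhao et al., 2026). These papers leave the underlying question unanswered. Is an approximation unavoidable, and if so, how close can a table come to the exact Bayesian decision?

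This article answers both parts. We allow a table to use any $k$ continuous scores of each pending patient, totalled over patients, and we find the smallest $k$ that gives the exact decision. For interval designs it is half the number of pending patients, whereas recovering the whole posterior takes one score per patient. In particular, with one cohort of three pending, the exact rule has a table of the familiar form: one sum and one threshold for each comparison. For the keyboard design we then give upper and lower bounds on the error when fewer scores are used. The bounds match in the order of the exponent for all $k$ and all numbers of DLTs, and up to a constant factor when $k$ is fixed. The lower bounds cover every continuous way of accumulating the data one patient at a time.

Our approach draws on several older ideas. The Darmois--Koopman--Pitman theory describes when a continuous statistic of fixed dimension is sufficient (Barndorff-Nielsen and Pedersen, 1968). Preserving all decision problems requires sufficiency (see de Heide, 2026), but a table has to preserve only the sign of one integral. Sums of scores represent general symmetric functions of $c$ variables in dimension $c$, and no less (Zaheer et al., 2017; Wagstaff et al., 2019). Huggins et al.\ (2017) use polynomial scores to approximate posteriors in generalized linear models. Our exact construction is Sylvester's (1851) canonical form of a binary form, obtained through quasi-orthogonal quadrature (Shohat, 1937). Splitting the input in two and bounding the information passed between the parts follows Abelson (1980). Hankel rank plays a similar role for automata (Carlyle and Paz, 1971), and the Borsuk--Ulam theorem is a standard tool for nonlinear widths (DeVore et al., 1989). To our knowledge, these ideas have not been used to determine the dimension or the error rates of a Bayesian decision table.

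Section 2 defines decision tables and states the results. Section 3 works out an exact table entry, Section 4 gives numerical guarantees, and Section 5 closes with some remarks. All proofs are in the Supplementary Material that follows the text.

\section{Methodology}

Fix a dose with DLT probability $p$. At a decision time, $y$ patients at this dose have had a DLT, $m$ have finished the assessment window without one, and $c$ are pending. We call $(y,m,c)$ a \emph{row}. Pending patient $i$ has weight $w_i\in[0,1]$, the probability that a DLT occurring within the window would have appeared by now. For example, $w_i=u_i/\tau$ if onset is uniform over a window of length $\tau$ and the follow-up is $u_i$. We take the weights as given. The likelihood is proportional to
\begin{equation}\label{lik}
p^y(1-p)^m\prod_{i=1}^c(1-w_ip).
\end{equation}

\subsection{Bayesian decisions with pending DLT data}

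A \emph{comparison} is a finite signed measure $\sigma_0$ on $(0,1)$ that, for some $\lambda$, is nonpositive on $(0,\lambda)$, is nonnegative on $(\lambda,1)$, vanishes on neither side, and has no atom at $\lambda$. One may think of $\sigma_0$ as the prior multiplied by the difference in loss between a bolder and a more cautious action. In a given row, put
\begin{equation}\label{F}
\sigma(dp)=p^y(1-p)^m\sigma_0(dp),\qquad
F(w)=\int\prod_{i=1}^c(1-w_ip)\,\sigma(dp).
\end{equation}
The \emph{exact decision} is the cautious action if $F(w)>0$, and the bolder action otherwise. The row is \emph{informative} if $F(0,\dots,0)>0>F(1,\dots,1)$. In other rows the decision is constant on $(0,1)^c$, as the monotonicity property (\ref{mono}) shows.

The keyboard design is our main example. It uses a uniform prior and a sequence of adjacent intervals, or keys, of width $\Delta$. It moves toward the key with the largest posterior probability. The likelihood (\ref{lik}) is log-concave, so the key probabilities are unimodal, and it suffices to compare the target key with each neighbor. Each of these two comparisons has the form
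\begin{equation}\label{key}
\sigma_0(dp)=\{1_{(\lambda,\lambda+\Delta)}(p)-1_{(\lambda-\Delta,\lambda)}(p)\}\,dp,
\qquad 0<\lambda-\Delta<\lambda+\Delta<1.
\end{equation}
With target key $(0.25,0.35)$, we have $\Delta=0.1$, with $\lambda=0.25$ for escalation and $\lambda=0.35$ for de-escalation. We treat each comparison separately, as a column of the decision table.

\subsection{Decision tables}

\noindent{\bf Definition} ({\it Table}) For a given row, a \emph{$k$-score table} consists of continuous functions $h_1,\dots,h_k$ on $[0,1]$ and an arbitrary rule that maps $k$ totals to an action. The $l$th total is either $\sum_i h_l(w_i)$ or $\prod_i h_l(w_i)$. The table is \emph{additive} if all totals are sums, and \emph{exact} if it gives the exact decision for all $w\in[0,1]^c$.

\medskip
The scores and the rule may depend on the row. The table of Lin and Yuan (2018) is additive with $k=1$ and $h_1(w)=w$. Some regularity such as continuity is needed, since otherwise one real number could encode all the weights.

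Our lower bounds apply to a larger class. A \emph{$k$-register procedure} reads $w_1,\dots,w_c$ in turn and keeps a state in $\R^k$. Each new state is a continuous function of the old state and the weight just read. These functions may depend on the row and on the position in the list, and the action is an arbitrary function of the final state. Every $k$-score table is such a procedure.

\subsection{Exact tables}

Let $r\in\{2,3,\dots,\infty\}$ be the number of support points of $\sigma_0$. For a given row, define the Hankel matrix
\[
H=\Big(\int p^{a+b}\,\sigma(dp)\Big)_{0\le a\le\lfloor c/2\rfloor,\ 0\le b\le\lceil c/2\rceil},
\qquad \kappa=\operatorname{rank}H-1.
\]

\begin{thm}\label{exact}
Consider any comparison and any informative row with $c\ge2$.
\begin{enumerate}
\item[(i)] There is an exact $\kappa$-score table. It takes the cautious action if and only if
\begin{equation}\label{rule}
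A_0+\sum_{l=1}^{\kappa}A_l\prod_{i=1}^c h_l(w_i)>0,
\end{equation}
where the $A_l$ are constants and the $h_l$ are linear-fractional functions. All but at most one of the $h_l$ are positive on $[0,1]$.
\item[(ii)] No procedure with fewer than $\kappa$ registers is exact.
\item[(iii)] We have $\kappa=\min(r-1,\lfloor c/2\rfloor)$, except that $\kappa=c/2-1$ when $c$ is even, $r>c/2+1$ and $\det H=0$.
\end{enumerate}
\end{thm}

The constants in (\ref{rule}) are computed before the trial from the moments of $\sigma$. The factor of one half comes from Gaussian quadrature. The integrand in (\ref{F}) is a polynomial of degree at most $c$, and $k+1$ well-chosen nodes integrate it exactly when $c\le2k+1$. Only ratios affect the sign, which saves one more score. Part (ii) says that no other device, linear or not, saves anything further.

\begin{cor}\label{three}
In every informative row with $c\le3$, the exact decision is obtained by comparing one sum $\sum_i h(w_i)$, with $h$ continuous, to a threshold. If $r\ge3$ and $c\ge5$, no one-score table is exact in any informative row.
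\end{cor}

\subsection{Near-exact tables for the keyboard design}

Now let $\sigma_0$ be given by (\ref{key}). The exact decision is cautious when the log posterior odds
\[
\Lambda(w)=\log\frac{\Pr(\lambda<p<\lambda+\Delta\mid\text{data})}{\Pr(\lambda-\Delta<p<\lambda\mid\text{data})}
\]
are positive. Define the \emph{error} of a table as the supremum of $|\Lambda(w)|$ over those $w$ at which it departs from the exact decision, or zero if there are none. Thus a table with error $\eps$ can be wrong only when the two keys have posterior probabilities within a factor $e^{\eps}$ of each other. Let
\[
\eps_k(y)=\sup_{m,c}\ \inf\{\text{error of a $k$-score table for the row }(y,m,c)\}.
\]
No bound is placed on $m$ or $c$. When $y=0$ the decision is never cautious, so we assume $y\ge1$.

One family of scores turns out to be enough. Put
\begin{equation}\label{v}
v_i=\frac{w_i}{1-\lambda w_i},\qquad S_j=\sum_{i=1}^c v_i^{\,j},\quad j=1,\dots,k.
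\end{equation}
The \emph{moment table} takes the cautious action at $(S_1,\dots,S_k)$ if the exact decision is cautious for some list of weights in the row with these totals. It is additive, its scores do not depend on the row, and it is never bolder than the exact design.

\begin{thm}\label{uniform}
There are positive constants $C,\gamma_1,\gamma_2$, depending only on $\lambda$ and $\Delta$, such that for all $k,y\ge1$,
\[
e^{-\gamma_2kL}\le\eps_k(y)\le Ce^{-\gamma_1kL},\qquad L=1+|\log(y/k)|.
\]
The moment table attains the upper bound. The lower bound holds for all $k$-register procedures.
\end{thm}

Taking the supremum over $y$ shows that order $\log(1/\eps)$ scores are necessary and sufficient for error $\eps$ in all rows. So although exactness needs a number of scores that grows with $c$, any fixed accuracy needs a number that does not depend on the sample size. The hardest rows are those in which the number of DLTs is comparable to the number of scores.

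For a fixed number of scores we can identify the exact order of the error.

\begin{thm}\label{parity}
Fix $k\ge1$, and let $k'$ be the largest odd integer with $k'\le k$. There is a constant $C_k$, depending only on $k$, $\lambda$ and $\Delta$, such that for all $y\ge1$,
\[
C_k^{-1}y^{-k'/2}\le\eps_k(y)\le C_k\,y^{-k'/2}.
\]
The moment table attains the upper bound. The lower bound holds for all $k$-register procedures.
\end{thm}

Scores therefore help in pairs. Two scores, however they are chosen, improve on one by at most a constant factor, while three reduce the error from order $y^{-1/2}$ to order $y^{-3/2}$.

Accuracy of single decisions carries over to the whole trial.

\begin{cor}\label{trial}
Suppose that patients arrive by a Poisson process of rate $\nu$, that doses are chosen at arrival times, that $w_i=u_i/\tau$, and that at most $N$ patients are treated. Run the keyboard design on the same patients twice, once with exact decisions and once with the $k$-score moment table for each comparison, keeping all other rules the same. The probability that the two trials ever assign different doses is at most $C\nu\tau N^2e^{-\gamma k}$, where $C,\gamma>0$ depend only on the keys.
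\end{cor}

\subsection{Extension to mTPI, BOIN and model-based designs}

The mTPI design compares posterior masses per unit length of three disjoint intervals. Each pairwise comparison has $r=\infty$, so Theorem \ref{exact} and Corollary \ref{three} apply as they do to the keyboard design. They also apply to the overdose rule $\Pr(p>\phi\mid\text{data})>\eta$, where $\phi$ is the target DLT rate.

BOIN derives its boundaries from likelihood ratios of point hypotheses. For de-escalation, $\sigma_0=\delta_{\phi_2}-\delta_\phi$ with $\phi_2>\phi$, and the exact decision under (\ref{lik}) is to de-escalate if and only if
\[
\sum_{i=1}^c\log\frac{1-\phi w_i}{1-\phi_2w_i}
<y\log\frac{\phi_2}{\phi}-m\log\frac{1-\phi}{1-\phi_2}.
\]
This is a one-score table in every row. The property characterizes comparisons of this kind.

\begin{cor}\label{boin}
Let $k\ge1$. A comparison has an exact $k$-score table in every row if and only if $r\le k+1$. In particular, one score is always enough if and only if the comparison is a likelihood ratio test of two point hypotheses.
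\end{cor}

The totals (\ref{v}) also give a closed-form working likelihood, in the spirit of Huggins et al.\ (2017). Let $T_j$ be the $j$th Chebyshev polynomial, and put
\[
q(p)=\sqrt{\frac{1-p}{1-\lambda}},\qquad
\rho(p)=\frac{1-q(p)}{1+q(p)},\qquad
U_j=\sum_{i=1}^cT_j\{2(1-\lambda)v_i-1\}.
\]
Given $c$, the totals $U_1,\dots,U_k$ are affine functions of $S_1,\dots,S_k$.

\begin{prop}\label{cheb}
Let $I\subset[0,1)$ be compact, and let $\rho_*=\max_I|\rho|<1$. Replace $\prod_i(1-w_ip)$ in (\ref{lik}) by
\[
\{1+q(p)\}^{2c}\exp\Big\{-2\sum_{j=1}^k\rho(p)^jU_j/j\Big\}.
\]
Under any prior, the log posterior odds of any two events on which $p\in I$ change by at most
\[
\frac{4c\,\rho_*^{\,k+1}}{(k+1)(1-\rho_*)}.
\]
\end{prop}

The prior may link the doses, and the bounds add when several doses have pending patients. So the proposition also covers model-based designs such as TITE-CRM, provided the prior keeps the DLT probabilities away from one.

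\section{Trial illustration}

Consider the keyboard design with target key $(0.25,0.35)$, a 90-day window and uniform weights. Six patients have received the current dose. One has had a DLT, two have finished without one, and three are pending, so the row is $(1,2,3)$.

For the escalation comparison, the moments $\int p^a\sigma(dp)$ for $a=0,1,2,3$ are $10^{-3}$ times $1.925$, $1.825$, $0.801896$ and $0.295927$. They are matched by masses $-8.614\times10^{-3}$ and $10.539\times10^{-3}$ at the nodes $0.17994$ and $0.32024$. Up to rounding of these constants, the exact rule is
\[
\text{escalate if and only if}\quad\sum_{i=1}^3h(w_i)\ge0.2017,
\qquad h(w)=\log\frac{1-0.17994\,w}{1-0.32024\,w}.
\]
The protocol would list the threshold and the values of $h$, as in Table \ref{tab}.

\begin{table}[h]
\centering
\caption{Exact escalation score for the row $(1,2,3)$.}\label{tab}
{\footnotesize
\begin{tabular}{lcccccccccc}
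\hline
Days&9&18&27&36&45&54&63&72&81&90\\
$h$&.0144&.0295&.0455&.0624&.0802&.0991&.1192&.1405&.1633&.1876\\
\hline
\end{tabular}}
\end{table}

Suppose that the pending patients have been followed for 45, 36 and 27 days. Their scores total $0.1881$, so the exact design stays at the current dose. The table of Lin and Yuan (2018) escalates, because its effective number of patients without DLT is $3.2$ and its boundary is $3.07$. After three more days without a DLT the total reaches $0.2056$, and the exact design escalates too.

\section{Numerical guarantees}

For the same keys, $\rho_*<0.042$ on $[\lambda-\Delta,\lambda+\Delta]$ for both comparisons. By Proposition \ref{cheb}, the table based on the working likelihood has error at most
\[
3.7\times10^{-3}c,\qquad1.1\times10^{-4}c,\qquad3.3\times10^{-6}c
\]
for $k=1$, $2$ and $3$, respectively. These bounds hold for all follow-up times and all $y$ and $m$. With 12 pending patients, for example, a two-score table can depart from the exact decision only if the two keys have posterior probabilities within $0.14\%$ of each other.

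\section{Concluding remarks}

Pending outcomes do not force a choice between the exact likelihood and a table. With at most three patients pending at a dose, every Bayesian comparison has an exact table with one additive score. Beyond that, a comparison of intervals needs one more score for every two patients, and a comparison of two points needs no more. For the keyboard design, any prescribed accuracy is available with a number of scores that does not grow with the trial.

The results have limits. Exactness refers to the posterior under the chosen weights, and does not protect against a wrong model for onset times. Theorems \ref{uniform} and \ref{parity} are proved only for the keyboard comparison, and we have not determined the constants in their bounds. Their lower bounds concern the worst row, which may contain more pending patients than a typical trial. Finally, we have counted scores for each comparison separately. The least number of scores shared by the escalation and de-escalation columns lies between the larger of the two counts and their sum.

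\section{Supplementary Material}

We write $\cP_d$ for the real polynomials of degree at most $d$. We use the Borsuk--Ulam theorem in the following form: if $k<i$, a continuous map from a sphere of any norm on $\R^i$ to $\R^k$ takes equal values at some pair of antipodal points. All lower bounds rest on one observation. If two lists of equal length lead a procedure to the same state, then it takes the same action on both after any common continuation.

\subsection{Proof of Theorem \ref{exact}}

The measure $\mu=(p-\lambda)\sigma$ is positive and has $r$ support points. At any zero of $F$ in $[0,1]^c$,
\begin{equation}\label{mono}
\frac{\partial F}{\partial w_l}
=-\int\Big(\frac{p}{1-w_lp}-\frac{\lambda}{1-w_l\lambda}\Big)\prod_{i}(1-w_ip)\,\sigma(dp)<0,
\end{equation}
because the bracket has the sign of $p-\lambda$. Thus, as a weight increases, $F$ can change sign only from positive to negative.

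Let $j=\lfloor c/2\rfloor$. When $r>j+1$, let $\pi_j$ and $\pi_{j+1}$ be the monic orthogonal polynomials of $\mu$ of these degrees. Define
\[
\mathcal N=\Big\{P\in\cP_j:\int PQ\,d\sigma=0\text{ for all }Q\in\cP_{c-j}\Big\},
\]
so that $\kappa=j-\dim\mathcal N$.

\medskip\noindent\emph{Part (iii).}
If $r\le j+1$, polynomials in $\cP_{c-j}$ take arbitrary values on the support. Then $\mathcal N$ consists of the members of $\cP_j$ that vanish on the support, and $\kappa=r-1$.

If $r>j+1$, take $Q\in(p-\lambda)\cP_{c-j-1}$. This shows that each $P\in\mathcal N$ is $\mu$-orthogonal to $\cP_{c-j-1}$. For odd $c$ this forces $P=0$. For even $c$ it forces $P$ to be a multiple of $\pi_j$, and $\pi_j\in\mathcal N$ if and only if $\int\pi_j\,d\sigma=0$. This proves (iii). In every case,
\begin{equation}\label{inj}
\mathcal N\cap\cP_\kappa=\{0\}.
\end{equation}

\noindent\emph{Part (i).}
It suffices to write
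\begin{equation}\label{waring}
F(w)=\sum_{l=0}^{\kappa}A_l\prod_{i=1}^c g_l(w_i),
\end{equation}
with each $g_l$ affine, $g_0$ positive on $[0,1]$, and at most one other $g_l$ not positive there. We then take $h_l=g_l/g_0$. If $r\le j+1$, take $g_l(w)=1-\alpha_lw$, where the $\alpha_l$ are the atoms of $\sigma$. Now let $r>j+1$.

Suppose first that $\int\pi_j\,d\sigma\ne0$, so that $\kappa=j$. Choose $\beta$ such that $\Pi=\pi_{j+1}+\beta\pi_j$ satisfies $\int\Pi\,d\sigma=0$. Since $\Pi$ is $\mu$-orthogonal to $\cP_{j-1}$, it changes sign at least $j$ times in $(0,1)$. Having degree $j+1$, it has $j+1$ distinct real roots $\alpha_0,\dots,\alpha_j$, and we may suppose that the first $j$ lie in $(0,1)$.

The space $\cP_j$ is spanned by $1$ and $(p-\lambda)\cP_{j-1}$, so $\int\Pi Q\,d\sigma=0$ for all $Q\in\cP_j$. Let $A_l$ be the $\sigma$-integral of the $l$th Lagrange polynomial for these roots. Division by $\Pi$ gives
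\[
\int f\,d\sigma=\sum_{l=0}^jA_lf(\alpha_l)\qquad\text{for all }f\in\cP_{2j+1}.
\]
Taking $f(p)=\prod_i(1-w_ip)$ gives (\ref{waring}) with $g_l(w)=1-\alpha_lw$.

Suppose next that $\int\pi_j\,d\sigma=0$. The same argument, applied to $\pi_j$, gives a rule with $j$ nodes in $(0,1)$ that is exact on $\cP_{2j}$. For even $c$ we have $\kappa=j-1$, and (\ref{waring}) follows. For odd $c$, the remainder of this rule on $\cP_c$ is a multiple of the coefficient of $p^c$. For our $f$ it is a multiple of $\prod_iw_i$. This adds one term, with $g_j(w)=w$, and again gives (\ref{waring}).

\medskip\noindent\emph{Part (ii).}
Suppose that an exact procedure has fewer than $\kappa$ registers. The row is informative, so $F$ takes both signs on the convex open set $\{0<w_1<\dots<w_c<1\}$. Let $w^*$ be a zero of $F$ in this set, and let $u^*$ consist of its first $\kappa$ coordinates. For $u\in\R^\kappa$ near $u^*$, define
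\[
P_u(p)=\prod_{i\le\kappa}(1-u_ip),\qquad
\varphi_u(R)=\int P_uR\,d\sigma\quad(R\in\cP_{c-\kappa}).
\]
Let $\mathcal C$ be the set of positive multiples of polynomials $\prod_{i=1}^{c-\kappa}(1-z_ip)$ with $0<z_1<\dots<z_{c-\kappa}<1$. It is connected, and it is open in $\cP_{c-\kappa}$ because the roots are simple. By (\ref{mono}), $\varphi_{u^*}$ takes both signs on $\mathcal C$, and hence so does $\varphi_u$ for all $u$ near $u^*$.

Apply the Borsuk--Ulam theorem on a small sphere centered at $u^*$. It gives distinct increasing lists $u$ and $u'$ that lead to the same state. By exactness, $\varphi_u$ and $\varphi_{u'}$ are positive at the same points of $\mathcal C$.

The set $\mathcal C\cap\ker\varphi_u$ is nonempty and relatively open in the hyperplane $\ker\varphi_u$. At each of its points $\varphi_{u'}\le0$. Each of its points is also a limit of points of $\mathcal C$ where $\varphi_u>0$, so $\varphi_{u'}\ge0$ there too. Hence $\varphi_{u'}$ vanishes on $\ker\varphi_u$, and $\varphi_{u'}=\gamma\varphi_u$ for some $\gamma$.

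Since $\kappa\le j$, it follows that $P_{u'}-\gamma P_u\in\mathcal N\cap\cP_\kappa$. By (\ref{inj}), $P_{u'}=\gamma P_u$. Evaluation at zero gives $\gamma=1$, so $u=u'$, a contradiction.\qed

\subsection{Proofs of Corollaries \ref{three} and \ref{boin}}

\emph{Corollary \ref{three}.} The second assertion follows from Theorem \ref{exact}. For the first, the case $c=1$ is immediate. For $c=2$ or $3$, the sign of $F$ is that of $A_0+A_1\prod_ih(w_i)$, where $h$ is linear-fractional and not constant, and $A_1\ne0$. If $h$ has no zero in $[0,1]$, use the score $\log|h|$.

Otherwise $h$ has a unique zero $w_0\in[0,1]$. We have $A_0\ne0$, since otherwise $F$ would vanish whenever $w_1=w_0$, contrary to (\ref{mono}). Put $I=[w_0,1]$ if $A_0<0$, and $I=[0,w_0]$ if $A_0>0$. By (\ref{mono}), $F$ has the sign of $A_0$ whenever some $w_i$ lies in $I$.

Outside $I$ the sign of $h$ is constant. As the row is informative, the decision when no $w_i$ lies in $I$ is obtained by comparing $\prod_i|h(w_i)|$ with $|A_0/A_1|$, and small products give the sign of $A_0$. Let $\tilde h=\eta$ on $I$ and $\tilde h=\max(|h|,\eta)$ elsewhere. This function is continuous. For small $\eta>0$, any product of $c$ values of $\tilde h$ that includes a factor $\eta$ is below $|A_0/A_1|$. So the score $\log\tilde h$ is exact.\qed

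\medskip\noindent\emph{Corollary \ref{boin}.} If $r\le k+1$, the atoms give (\ref{waring}) with at most $k+1$ terms in every row. Conversely, take $m=0$ and $y$ so large that $\int p^y\,d\sigma_0>0$. For all large $c$ we have $\int p^y(1-p)^c\,d\sigma_0<0$, so the row is informative. By Theorem \ref{exact}, it needs $\min(r-1,\lfloor c/2\rfloor)$ scores when $c$ is odd. Let $c\to\infty$.\qed

\subsection{Two lemmas for the keyboard design}

From now on $C$ denotes a constant, depending only on $\lambda$ and $\Delta$ unless stated otherwise, whose value may change. Put $s=p-\lambda\in[-\Delta,\Delta]$ and $V=1/(1-\lambda)$, so that $V\Delta<1$. We have $1-wp=(1-w\lambda)(1-vs)$, where $v=w/(1-\lambda w)$ ranges over $[0,V]$. A patient who finishes without a DLT has $v=V$. Up to a constant, the log likelihood is therefore
\begin{equation}\label{ell}
\ell(s)=y\log(1+s/\lambda)+\int\log(1-vs)\,M(dv),
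\end{equation}
where $M$ counts the patients without an observed DLT.

We allow $M$ to be any finite positive measure on $[0,V]$, and write $S=\int v\,dM$. For $0\le x\le\Delta\sqrt y$, define
\[
Z_\pm=\int_0^{\Delta\sqrt y}e^{\ell(\pm x/\sqrt y)}dx,\qquad
f_\pm(x)=e^{\ell(\pm x/\sqrt y)}/Z_\pm,\qquad
\Lambda(\ell)=\log(Z_+/Z_-).
\]
Along a smooth path $\ell_t$, with a dot denoting differentiation in $t$,
\begin{equation}\label{deriv}
\frac{d}{dt}\Lambda(\ell_t)
=\int_0^{\Delta\sqrt y}\big\{\dot\ell_t(x/\sqrt y)f_+(x)-\dot\ell_t(-x/\sqrt y)f_-(x)\big\}\,dx.
\end{equation}

\begin{lem}\label{local}
Let $y\ge1$.
\begin{enumerate}
\item[(a)] If $\Lambda(\ell)=0$, then $S\le Cy$ and $|\ell'(0)|\le C$.
\item[(b)] If $S\le Ky$ and $|\ell'(0)|\le K$, then, with $C$ depending also on $K$,
\[
-C-Cys^2\le\ell(s)\le C-ys^2/2,\qquad
f_\pm(x)+\sqrt y\,|f_+(x)-f_-(x)|\le Ce^{-x^2/4}.
\]
\end{enumerate}
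\end{lem}

\begin{proof}
We always have $\ell''\le-y$. Also $|\ell^{(j)}|\le C(y+S)$ for $1\le j\le5$, because $v^j\le V^{j-1}v$ and $1-vs\ge1-V\Delta$.

(a) If $\Lambda(\ell)=0$, then $\ell'$ vanishes somewhere. At that point $y/(\lambda+s)=\int v(1-vs)^{-1}dM\ge S/2$, so $S\le2y/(\lambda-\Delta)$.

Let $a=\ell'(0)$, and suppose $a\ge0$; the other case follows by replacing $s$ with $-s$. Since $\ell(s)-\ell(-s)\ge2as-Cys^3$ for $s\ge0$, convexity of the exponential gives
\[
0=\int_0^\Delta\{e^{\ell(s)}-e^{\ell(-s)}\}\,ds\ge\int_0^\Delta e^{\ell(-s)}(2as-Cys^3)\,ds.
\]
Thus $2a\le Cy\,\E s^2$, where $s$ has density proportional to $se^{\ell(-s)}$ on $[0,\Delta]$. The function $\ell(-s)+ys^2/2$ is concave with slope $-a\le0$ at zero, so it is nonincreasing. Hence $\E s^2$ is at most its value under the density proportional to $se^{-ys^2/2}$ on $[0,\infty)$, which is $2/y$. This gives $a\le C$.

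(b) Taylor's formula gives the bounds on $\ell$, and hence $C^{-1}\le Z_\pm\le C$. It also gives
\begin{equation}\label{dom}
|e^{\ell(x/\sqrt y)}-e^{\ell(-x/\sqrt y)}|\le Cy^{-1/2}(x+x^3)e^{-x^2/2}.
\end{equation}
So $|Z_+-Z_-|\le Cy^{-1/2}$, and the bounds on $f_\pm$ follow.
\end{proof}

For a polynomial $D$, let $\|D\|$ be the sum of the absolute values of its coefficients.

\begin{lem}\label{roots}
Let $0<\beta\le1/3$ and $B_i(s)=\prod_{l=1}^i\{1-\beta(1+l/i)s\}$. If $D\in\cP_i$, $D(0)=0$ and $\|D\|<(\beta/4e)^i$, then $B_i+D=\prod_{l=1}^i(1-v_ls)$ with $\beta<v_1<\dots<v_i<3\beta$. The $v_l$ depend continuously on $D$.
\end{lem}

\begin{proof}
At the points $x_l=\beta\{1+(l+1/2)/i\}<1$, for $l=0,\dots,i$, the polynomial $x^iB_i(1/x)$ alternates in sign. Its modulus there is at least
\[
(\beta/2i)^i\,l!\,(i-l)!\ge(\beta/4i)^i\,i!\ge(\beta/4e)^i.
\]
Since $|x_l^iD(1/x_l)|\le\|D\|$, the monic polynomial $x^i(B_i+D)(1/x)$ also alternates in sign at these points. So it has one simple root between each consecutive pair.
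\end{proof}

\subsection{Upper bounds in Theorems \ref{uniform} and \ref{parity}}

Suppose that the moment table is wrong at a list with log likelihood $\ell_0$. Then $\Lambda(\ell_0)\le0$, and another list in the row, with the same totals, has log likelihood $\ell_1$ with $\Lambda(\ell_1)>0$. It suffices to bound $\Lambda(\ell_1)-\Lambda(\ell_0)$.

Put $\delta=\ell_1-\ell_0$ and $\ell_t=\ell_0+t\delta$ for $0\le t\le1$. Each $\ell_t$ has the form (\ref{ell}), and all have the same $S$ and the same slope at zero. Since $\Lambda(\ell_t)=0$ for some $t$, Lemma \ref{local} gives $S\le Cy$, and its part (b) applies to every $\ell_t$.

The first $k$ power sums of the two lists agree, and for $j>k$ the $j$th differ by at most $V^{j-1}S$. Expanding the logarithms gives
\begin{equation}\label{delta}
|\delta(s)|\le Cy|Vs|^{k+1}.
\end{equation}
We derive three bounds.

First, $\Lambda(\ell_1)-\Lambda(\ell_0)\le2\sup|\delta|\le Cy(V\Delta)^{k+1}$.

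Second, (\ref{delta}) holds with $k'$ in place of $k$. Since $k'+1$ is even, the same expansion gives $|\delta(s)-\delta(-s)|\le Cy|Vs|^{k'+2}$. Write the integrand of (\ref{deriv}) as $\{\delta(s)-\delta(-s)\}f_++\delta(-s)(f_+-f_-)$, with $s=x/\sqrt y$. Lemma \ref{local}(b) then gives
\begin{equation}\label{large}
\Lambda(\ell_1)-\Lambda(\ell_0)
\le CV^{k'}y^{-k'/2}\int_0^\infty(x^{k'+1}+x^{k'+2})e^{-x^2/4}dx
\le(Ck/y)^{k'/2}.
\end{equation}
This is the upper bound in Theorem \ref{parity}.

Third, let $y\le k$, and consider the products $\prod(1-vs)$ over the patients without a DLT in the two lists. By Newton's identities their coefficients agree through degree $k$. In degree $j$, both coefficients have the same sign and modulus at most $S^j/j!$. So the products differ by at most $e^SS^{k+1}/(k+1)!$. Both are at least $e^{-CS}$, and therefore
\[
\Lambda(\ell_1)-\Lambda(\ell_0)\le2\sup|\delta|\le(Cy/k)^k.
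\]

Fix a large constant $C_0$. Use the second bound when $y\ge C_0k$, noting that $k'\ge k/2$. Use the third when $y\le k/C_0$, and the first in between, where $L$ is bounded. This gives the upper bound in Theorem \ref{uniform}.\qed

\subsection{Lower bound in Theorem \ref{uniform}}

\emph{Choice of the row.} Put
\[
i=k+1,\qquad\beta=\frac{1-V\Delta}{16}\min(1,y/k),\qquad P=B_i,\qquad R=B_{i+1}.
\]
Take $m=0$. The pending patients form three groups, read in this order: $i$ patients with likelihood factor $P$, then $i+1$ patients with factor $R$, and then $n_0$ patients with a common value $v_0$.

The values $v$ in the first two groups total at most $15\beta k<(1-V\Delta)y$. So $\ell$ is increasing when $v_0=0$. For $n_0$ large, $\ell$ is decreasing when $v_0=V$. We can therefore fix $n_0$ and $v_0$ so that $\Lambda=0$. Define
\[
W(s)=(1+s/\lambda)^y(1-v_0s)^{n_0},
\]
\[
[f,g]=\int_{-\Delta}^\Delta\operatorname{sgn}(s)fgW\,ds,\qquad
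\langle f,g\rangle=\int_{-\Delta}^\Delta|s|fgW\,ds.
\]
Then $[P,R]=0$. All products supplied by Lemma \ref{roots} in degree $i$ or $i+1$ lie between $e^{-Ck}$ and $e^{Ck}$ on $[-\Delta,\Delta]$. Lemma \ref{local}, applied to $\ell=\log(PRW)$, now gives
\begin{equation}\label{W}
e^{-Ck-Cys^2}\le W(s)\le e^{Ck}.
\end{equation}

\medskip\noindent\emph{Two lists with the same state.} Consider any $k$-register procedure for this row. The polynomials $D\in\cP_i$ with $D(0)=0$ form a space of dimension $k+1$. By Lemma \ref{roots} and the Borsuk--Ulam theorem, there is such a $D$ with $\|D\|=\frac12(\beta/4e)^i$ for which the first groups $P+D$ and $P-D$ lead to the same state.

\medskip\noindent\emph{A continuation that separates them.} Let $G=D-\gamma P$, with $\gamma$ chosen so that $\langle G,P\rangle=0$. Since $|\gamma|=|G(0)|\le\|G\|$ and $\|P\|\le2^i$, we have $\|G\|\ge2^{-i-1}\|D\|$. Put
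\[
R_\pm=R\pm\eta sG,\qquad\eta=\frac{(\beta/4e)^{i+1}}{2\|G\|}.
\]
By Lemma \ref{roots}, both $R_+$ and $R_-$ are possible factors for the second group. Moreover,
\[
[P,R_\pm]=\pm\eta\langle P,G\rangle=0,\qquad
[D,R_+]-[D,R_-]=2\eta\langle G,G\rangle.
\]
Choose $\tilde R\in\{R_+,R_-\}$ with $|[D,\tilde R]|\ge\eta\langle G,G\rangle$. Then $[P\pm D,\tilde R]=\pm[D,\tilde R]$. The two completed lists thus have opposite exact decisions, and the procedure is wrong on one of them. Since $|\Lambda|\ge|Z_+-Z_-|/(Z_++Z_-)$, the upper bound in (\ref{W}) shows that its error is at least $e^{-Ck}\eta\langle G,G\rangle$.

It remains to bound $\langle G,G\rangle$. For $Q\in\cP_i$ we have $\|Q\|^2\le C^i\int_{1/2}^1Q^2$. To see this, expand $Q$ in the orthonormal Legendre polynomials of $[1/2,1]$, whose coefficients grow at most exponentially with the degree. Let $s_0=\Delta\min(1,\sqrt{k/y})$. By (\ref{W}), $W\ge e^{-Ck}$ on $[0,s_0]$. Applying the inequality to $Q(x)=G(s_0x)$ gives
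\[
\langle G,G\rangle\ge e^{-Ck}s_0^{2i+2}\|G\|^2.
\]
So the error is at least
\[
e^{-Ck}\beta^{2i+1}s_0^{2i+2}\ge e^{-\gamma_2kL}.\qquad\qed
\]

\subsection{Lower bound in Theorem \ref{parity}}

An extra register cannot increase the best error, so we may assume that $k$ is even. Then $k'=k-1$. Constants may now depend on $k$. By Theorem \ref{uniform}, it suffices to consider $y\to\infty$.

\medskip\noindent\emph{A limit calculation.} Suppose that functions (\ref{ell}), indexed by $y$, satisfy $S\le Cy$ and
\[
\ell'(0)\to a,\qquad\ell''(0)/y\to-b<0,\qquad\ell'''(0)/(6y)\to d.
\]
By Taylor's formula,
\[
\ell(\pm x/\sqrt y)\to-bx^2/2,\qquad
\sqrt y\{\ell(x/\sqrt y)-\ell(-x/\sqrt y)\}\to2(ax+dx^3).
\]
Let $X$ be the absolute value of an $N(0,1/b)$ variable, with density $\varphi_b$. Dominated convergence, using (\ref{dom}), gives
\begin{equation}\label{lim1}
\sqrt y\,\Lambda(\ell)\to2\E(aX+dX^3)=2(a+2d/b)\E X.
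\end{equation}
If $a=-2d/b$, then $\sqrt y(Z_+-Z_-)\to0$, and so
\begin{equation}\label{lim2}
f_\pm(x)\to\varphi_b(x),\qquad
\sqrt y\{f_+(x)-f_-(x)\}\to2d(x^3-2x/b)\varphi_b(x),
\end{equation}
with the domination given by Lemma \ref{local}(b).

\medskip\noindent\emph{Choice of the row.} Put $i=k+1$, $\beta=1/(3i)$ and $P=B_i$, so that $0<-P'(0)<1$. Choose $n_1\ge3$ and distinct $z_1,\dots,z_{n_1}\in(0,V)$ whose sum is $1/\lambda+P'(0)$. Then
\[
\psi_z(s)=\log(1+s/\lambda)+\log P(s)+\sum_{l=1}^{n_1}\log(1-z_ls)
\]
has slope zero at the origin. The Jacobian of its first three Taylor coefficients with respect to $z_1,z_2,z_3$ is a nonzero multiple of a Vandermonde determinant. Hence there are an open rectangle $\mathcal U\subset(0,\infty)\times\R$ and a smooth choice $z=z(\alpha,b,d)$ such that
\[
\psi_z(s)=\alpha s-bs^2/2+ds^3+O(s^4)
\]
for all $(b,d)\in\mathcal U$ and all small $|\alpha|$.

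Take the row $(y,0,(i+n_1)y)$. The first $iy$ pending patients have factor $(P+D)^y$, with $D$ as in Lemma \ref{roots}. The rest consist of $y$ copies of each $z_l$.

\medskip\noindent\emph{Two lists with the same state.} Suppose that along a sequence $y\to\infty$ there are $k$-register procedures for these rows with errors $e_y=o(y^{-k'/2})$. Choose $\eta=\eta_y>0$ with $e_y/\eta\to0$ and $\eta y^{k'/2}\to0$. For a unit vector $\theta\in\R^i$, define
\[
O(x)=\sum_{j\text{ odd}}\theta_jx^j,\qquad
Q(x)=\sum_{j\text{ even}}\theta_jx^j,\qquad
D(s)=\frac{\eta}{y}\big\{O(s\sqrt y)+\sqrt y\,Q(s\sqrt y)\big\},
\]
where $1\le j\le i$. Each coefficient of $D$ is at most $\eta y^{k'/2}$ in modulus, so Lemma \ref{roots} applies for large $y$. Also $yD'(0)=\eta\theta_1\sqrt y\to0$.

By the Borsuk--Ulam theorem, there is $\theta=\theta_y$ for which $(P+D)^y$ and $(P-D)^y$ lead to the same state. Pass to a subsequence along which $\theta_y$ converges. Its limit is a unit vector, and we write $O_*$ and $Q_*$ for the corresponding polynomials.

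\medskip\noindent\emph{A continuation that separates them.} Fix $(b,d)\in\mathcal U$. For real $a$ and $-1\le t\le1$, let
\[
\ell_t=y\,\psi_{z(a/y,\,b,\,d)}+y\log(1+tD/P).
\]
These functions satisfy the hypotheses of the limit calculation, with limits $a,b,d$. The sum $\Lambda(\ell_1)+\Lambda(\ell_{-1})$ is continuous in $a$. By (\ref{lim1}), we can choose $a=a_y\to-2d/b$ so that it vanishes. The lists with $t=1$ and $t=-1$ receive the same action and have opposite log odds. Therefore
\begin{equation}\label{small}
|\Lambda(\ell_1)-\Lambda(\ell_{-1})|\le2e_y=o(\eta).
\end{equation}

On the other hand, $\dot\ell_t=yD/(P+tD)$. Uniformly in $t$ and $|s|\le\Delta$, the function $1/(P+tD)$ equals $1-P'(0)s$ up to an error of at most $o(1)|s|+Cs^2$. Hence, uniformly for $|x|\le\Delta\sqrt y$,
\[
\eta^{-1}\dot\ell_t(x/\sqrt y)=\sqrt y\,Q(x)+O(x)-P'(0)xQ(x)+o(1)(1+|x|^{k+2}).
\]
The polynomial $Q$ is even, and $O(x)-P'(0)xQ(x)$ is odd. Substitute into (\ref{deriv}), use (\ref{lim2}), and integrate over $t$. Together with (\ref{small}), this gives
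\[
\E\{O_*(X)-P'(0)XQ_*(X)\}+d\,\E\{Q_*(X)(X^3-2X/b)\}=0.
\]

This holds for all $(b,d)\in\mathcal U$, so both expectations vanish for $b$ in an interval. Let $m_j>0$ be the $j$th absolute moment of a standard normal variable. Since $m_{j+3}=(j+2)m_{j+1}$,
\[
\E X^j=m_jb^{-j/2},\qquad
\E\{X^j(X^3-2X/b)\}=j\,m_{j+1}b^{-(j+3)/2}.
\]
Distinct powers of $b$ are linearly independent, and $Q_*$ has no constant term. So $Q_*=0$, and then $O_*=0$. This contradicts the fact that the limit of $\theta_y$ is a unit vector.\qed

\subsection{Proofs of Corollary \ref{trial} and Proposition \ref{cheb}}

\emph{Corollary \ref{trial}.} Let $\eps=Ce^{-\gamma k}$ bound the errors of both moment tables, as provided by Theorem \ref{uniform}. The tables are exact when $c=0$. So the trials can first differ only if a patient arrives while, in the exact trial, some dose has $c\ge1$ and one of its two comparisons has $|\Lambda|\le\eps$. Let $\mathcal T$ be the set of such times $t$, determined from the data strictly before $t$. The expected number of arrivals in $\mathcal T$ is $\nu$ times its expected length.

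The function $p/(1-w_ip)$ has derivative at least one in $p$. Consequently
\[
\frac{\partial\Lambda}{\partial w_i}\le-\E(p-\lambda\mid\lambda<p<\lambda+\Delta,\ \text{data})\le-\frac1{CN}.
\]
The last step holds because $\ell'\ge-CN$, so the conditional law of $p-\lambda$ stochastically dominates an exponential law of rate $CN$ conditioned to lie in $[0,\Delta]$.

The row at a dose changes only when a patient there is enrolled or has an outcome ascertained. Over all doses, this leaves at most $2N$ intervals of constant row with $c\ge1$. On each of them, $\Lambda$ decreases at rate at least $1/(CN\tau)$. Thus $\mathcal T$ has length at most $C\tau N^2\eps$.\qed

\medskip\noindent\emph{Proposition \ref{cheb}.} Write $2(1-\lambda)v-1=\cos\omega$. Since $Vs=1-q^2$, direct expansion gives
\[
1-vs=\tfrac14(1+q)^2(1-2\rho\cos\omega+\rho^2).
\]
For $|\rho|<1$,
\[
\log(1-2\rho\cos\omega+\rho^2)=-2\sum_{j\ge1}\rho^j\cos(j\omega)/j,
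\]
and $\cos(j\omega)=T_j(\cos\omega)$. Sum over the pending patients and truncate at $j=k$. Apart from a term free of $p$, the log likelihood changes on $I$ by at most $2c\rho_*^{k+1}/\{(k+1)(1-\rho_*)\}$. Log posterior odds change by at most twice this amount.\qed

\end{document}
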